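# The Budget of Online Multiclass Kernel Learning Is the Fat-Shattering Dimension, up to Constants

Claude

*Autonomous unpublished manuscript*

**ABSTRACT** A budgeted online kernel learner builds its hypotheses from at most $B$ past instances. The budgeted multiclass passive-aggressive algorithm of Wu, Lu, and Hang is such a learner, but its mistake bound contains its own total projection error and does not say which budget is enough. We determine that budget for every bounded kernel and any number of classes, up to absolute constants. Let $F$ be the fat-shattering dimension of the kernel at the scale of the margin. With a budget of order $F+1$, a deterministic algorithm attains the unbudgeted passive-aggressive mistake bound on separable sequences, up to a constant factor. With a budget of at most $F/20$, every budgeted learner errs at a constant rate on some separable stream. We also determine the minimax regret for convex Lipschitz losses for every bounded kernel, up to constant factors in the regret and in the budget. A randomized variant adapts to the individual sequence. In its expected bounds, the price of the budget is the total projection error of the best fixed subspace of dimension about $B/10$, divided by $\sqrt B$. None of the bounds contains a logarithmic factor.

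**INDEX TERMS** Budget, fat-shattering dimension, minimax regret, mistake bound, online multiclass classification, reproducing kernel Hilbert space.

## I. INTRODUCTION

An online classifier predicts the label of each arriving instance and is then told the correct one. With a kernel, its hypotheses are combinations of kernel functions centered on past instances, called support elements (SEs). The number of SEs typically grows with every update. The usual remedy is to impose a budget $B$ on their number.

Wu, Lu, and Hang [1] applied this remedy to the multiclass passive-aggressive (MPA) algorithm [2]. Their budgeted MPA (BMPA) algorithm treats instances as resources shared by all classes, and it projects a removed SE onto the remaining ones. Their mistake bound is that of MPA with an extra term, which contains the accumulated projection errors. They remark that minimizing this term would require the whole sequence in advance, and they use a greedy strategy instead.

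This leaves two questions. First, can an online learner achieve a bound in terms of a projection error that is optimized in hindsight? Second, how many resources does a given kernel need?

Two difficulties arise. Charging every projection error in full is wasteful, because the correct price turns out to be smaller by a factor of $\sqrt B$. In addition, a set of SEs that follows the data closely may be replaced logarithmically many times, and each replacement can destroy what has been learned.

We address both with a tiered budget (TB) algorithm. It learns separately in a span that changes rarely, in a span that changes more often, and in a short-lived buffer. Suppose that $k(x,x)\le R^2$, that competitors have norm at most $U$, and that there are $T$ rounds. Our contributions are as follows.

1) **A bound with the hindsight projection error.** For convex Lipschitz losses and any fixed sequence, randomized TB has expected regret $O(UR\sqrt T+U\mathcal E/\sqrt B)$. Here $\mathcal E$ is the total distance of the kernel functions from the best fixed subspace of dimension about $B/10$. A corresponding mistake bound holds (Theorem 1).

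2) **The budget of every kernel.** Let $F$ be the fat-shattering dimension at scale $\sqrt2/U$. The least budget that allows a bounded expected number of mistakes on separable sequences is $\Theta(F+1)$. With a budget of this order, deterministic TB makes $O(R^2U^2)$ mistakes (Theorem 2).

3) **The minimax regret of every kernel.** For convex Lipschitz losses it is of order $UR\sqrt T+UTh_{\Theta(B)}/\sqrt B$. Here $h_n$ is the worst-case error of the cheapest removal from $n$ instances. The upper and lower bounds use different constants in the index (Theorem 3).

All constants are absolute, so they do not depend on the number of classes. The lower bounds concern learners whose SEs are observed instances, as in [1].

Section II discusses related work, and Section III fixes the setting. Section IV presents the algorithm, Section V analyzes it, and Section VI shows that it is optimal. Section VII concludes. The proofs are in the Appendix.

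## II. RELATED WORK

### A. ONLINE LEARNING ON A BUDGET

Budgets were introduced by Crammer *et al.* [3]. One line of later work ignores the geometry of the kernel. The Forgetron [4] needs a budget of order $R^2U^2\log(RU)$. The randomized budget Perceptron [5] needs order $R^2U^2$, and Ahpatron [6] achieves this order deterministically. Bounded online gradient descent [7] has regret $O(UR\sqrt T+URT/\sqrt B)$. These last two rates are optimal in the worst case over kernels [4], [8].

A second line uses the geometry. The Projectron [9] stores an instance when its projection error exceeds a threshold, which its analysis requires to be of order $1/U$. Li and Liao [10] use a similar test to obtain small budgets under exponential eigenvalue decay. Lu *et al.* [11] use a Nyström approximation. For curved losses, leverage-score sampling gives dictionaries whose size is an effective dimension times logarithmic factors in $T$ [12], [13].

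To our knowledge, no published result identifies the necessary budget for each kernel. TABLE 1 summarizes the comparison. We always have $F\le R^2U^2/2$ and $h_n\le R$, so our results recover the worst-case rates.

**TABLE 1.** Hard-budget guarantees, up to constants.

| | Budget for bounded mistakes | Extra regret | Optimal for |
|---|---|---|---|
| [4]–[8] | $R^2U^2$ | $URT/\sqrt B$ | the worst kernel |
| This paper | $F+1$ | $UTh_{\Theta(B)}/\sqrt B$ | every bounded kernel |

### B. SUBSET SELECTION AND SHATTERING

Several of our tools are borrowed. Exchanging a vector when this increases a volume by a fixed factor comes from rank-revealing factorizations [14] and barycentric spanners [15]. Our randomized exchange draws on volume sampling [16], [17] and on the Harmonic caching rule [18]. Unlike online subset selection [19], it may remove elements, and its size has no logarithmic factor.

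Importance sampling of updates appears in [20], and the gradient learner is standard [21], [22]. The geometry of the fat-shattering dimension of linear classes was studied by Mendelson and Schechtman [23]. Combining random signs on a dual basis with Sauer's lemma [24] goes back to Bourgain and Tzafriri [25].

## III. PROBLEM SETTING

### A. LEARNING ON A BUDGET

Let $k$ be a kernel on $\mathcal X$ with reproducing kernel Hilbert space $\mathcal H$, and let $R^2=\sup_xk(x,x)\in(0,\infty)$. Write $\phi(x)=k(x,\cdot)$ and $\phi_t=\phi(x_t)$.

A discriminant for $m\ge2$ classes is $f=(f^1,\dots,f^m)\in\mathcal H^m$, with $\|f\|^2=\sum_s\|f^s\|^2$ and score vector $f(x)\in\mathbb R^m$. Operators on $\mathcal H$ act on each component. For $c\in\mathbb R^m$ and $u\in\mathcal H$, put $c\otimes u=(c_1u,\dots,c_mu)$. Then $\langle f,c\otimes\phi(x)\rangle=c\cdot f(x)$.

A *learner with budget* $B\ge1$ maintains index sets with
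$$\mathcal I_1=\emptyset,\qquad \mathcal I_{t+1}\subseteq\mathcal I_t\cup\{t\},\qquad|\mathcal I_t|\le B.$$
Before seeing $x_t$, it chooses $f_t$ with every $f_t^s\in\operatorname{span}\{\phi_i:i\in\mathcal I_t\}$. It may be randomized. We consider two tasks.

In *classification*, the learner predicts $\hat y_t=\arg\max_sf_t^s(x_t)$, with ties going to the smallest label, and then receives $y_t$. We denote its number of mistakes by $M$. The cumulative hinge loss of a competitor $g$ is
$$L(g)=\sum_{t=1}^T\max\Big\{0,\;1-g^{y_t}(x_t)+\max_{s\ne y_t}g^s(x_t)\Big\}.$$
A sequence is *$U$-separable* if $L(g)=0$ for some $g$ with $\|g\|\le U$. The mistake bound of unbudgeted MPA on such sequences is $2R^2U^2$ [1], [2].

In *prediction with convex losses*, the learner receives a convex function $\ell_t:\mathbb R^m\to\mathbb R$ that is 1-Lipschitz in the Euclidean norm. Its regret is
$$\operatorname{Reg}(g)=\sum_{t=1}^T\big[\ell_t(f_t(x_t))-\ell_t(g(x_t))\big].$$

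### B. THREE MEASURES OF SIZE

The *hindsight projection error* of a sequence is
$$\mathcal E_p=\inf_{\dim W\le p}\ \sum_{t=1}^T\operatorname{dist}(\phi_t,W),\tag{1}$$
where $W$ ranges over subspaces of $\mathcal H$. Unlike the error term in [1], it depends on neither the labels nor the algorithm.

The *removal error* of the kernel is
$$h_n=\sup_{x_1,\dots,x_n\in\mathcal X}\ \min_i\ \operatorname{dist}\big(\phi(x_i),\operatorname{span}\{\phi(x_l):l\ne i\}\big).\tag{2}$$
It is nonincreasing in $n$. The distances in (2) are those examined by the projection removal strategy of [1].

The *fat-shattering dimension* $F=F(U)$ is the largest $n\ge0$ for which there are $x_1,\dots,x_n\in\mathcal X$ such that
$$\forall\sigma\in\{\pm1\}^n\ \ \exists u\in\mathcal H:\quad\|u\|\le U/\sqrt2,\quad\sigma_iu(x_i)\ge1\text{ for all }i.\tag{3}$$
Averaging $n\le\langle u,\sum_i\sigma_i\phi(x_i)\rangle$ over $\sigma$ gives the familiar bound $F\le R^2U^2/2$.

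Our algorithm is given none of these quantities. In the upper bounds, $\mathcal X$ may therefore be replaced in (2) and (3) by the set of instances that actually occur.

## IV. TIERED LEARNING ON A FIXED BUDGET

Assume $B\ge5$ and put $b=\lfloor B/5\rfloor$. We first describe two removal strategies and then the learner that uses them.

We call a stream *adaptive* if its length is bounded and if both the next input and the decision to stop are functions of the random choices made in earlier rounds.

### A. BUDGET MAINTENANCE

A *dictionary* has $b$ slots holding linearly independent vectors $v_1,\dots,v_b$, and a parameter $\gamma>1$. Initially the slots hold placeholders. These are formal vectors orthogonal to $\mathcal H$ and to each other, and they need no storage.

Let $\operatorname{Vol}$ denote the square root of the Gram determinant. When $\phi=\phi(x)$ is offered, define
$$r=\operatorname{dist}(\phi,\operatorname{span}\{v_1,\dots,v_b\}),\qquad q_i=\frac{\operatorname{Vol}(v_1,\dots,v_{i-1},\phi,v_{i+1},\dots,v_b)}{\operatorname{Vol}(v_1,\dots,v_b)}.$$
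Placeholders do not affect $r$. If $K$ is the Gram matrix of the slots, $\kappa=(\langle v_i,\phi\rangle)_i$, and $\theta=K^{-1}\kappa$, then
$$r^2=k(x,x)-\kappa^\top\theta,\qquad q_i^2=\theta_i^2+r^2(K^{-1})_{ii}.$$

The dictionary either rejects $\phi$ or *admits* it in place of one $v_i$. Let $A$ be the total number of admissions, and let $r_t$ be the value of $r$ at the $t$-th offer.

#### 1) DETERMINISTIC REMOVAL

The placeholders have norm $\varepsilon\in(0,R]$. If $\max_iq_i>\gamma$, then $\phi$ takes a slot that attains the maximum. Otherwise it is rejected.

**Proposition 1:** *We have $A\le b\ln(R/\varepsilon)/\ln\gamma$. Every rejected offer satisfies $r_t\le\gamma\max\{\varepsilon,h_{b+1}\}$.*

#### 2) RANDOMIZED REMOVAL

The placeholders have norm $R$. Each slot carries a weight $\omega_i$, initially equal to $b$. Put
$$Z=\max\Big\{1,\sum_i\frac{q_i}{\omega_i}\Big\},\qquad\pi_i=\frac{q_i}{\omega_iZ}.$$
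With probability $\pi_i$, the vector $\phi$ takes slot $i$, and $\omega_i$ becomes $\gamma/\pi_i$. With the remaining probability it is rejected.

**Proposition 2:** *Consider an adaptive stream of at most $Nb$ offers. Fix a subspace $W\subseteq\mathcal H$ with $\dim W\le b/2$, and let $D=\mathbb E\sum_t\operatorname{dist}(\phi_t,W)$. Then*
$$\mathbb EA\le\frac{b\ln(1+\gamma N)}{\ln\gamma},\qquad\mathbb E\sum_tr_t\le2\gamma D+bR\big(2+\ln(1+\gamma N)\big).$$

Under either strategy, a large $\gamma$ gives few admissions and a small $\gamma$ gives small errors. The algorithm runs one dictionary of each kind.

### B. TIERED BUDGET (TB) ALGORITHM

An *update* is a pair $(x_t,c_t)$ with $\|c_t\|_2\le1$. We write $z_t=c_t\otimes\phi_t$.

A *gradient learner* holds $w\in\mathcal H^m$ with $\|w\|\le U$ and a number $G$, both initially zero. When fed a nonzero $\zeta\in\mathcal H^m$, it sets
$$G\leftarrow G+\|\zeta\|^2,\qquad w\leftarrow w-U\sqrt{2/G}\,\zeta,$$
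and then rescales $w$ to norm $U$ if its norm is larger. To *restart* it means to set $G=0$.

The algorithm keeps three index sets $S_1,S_2,S_3$, called stores, and three gradient learners $w_1,w_2,w_3$. Let
$$V_i=\operatorname{span}\{\phi_l:l\in S_1\cup\dots\cup S_i\},$$
and let $P_i$ be the orthogonal projection onto $V_i$. Put
$$Q_1=P_1,\qquad Q_2=P_2-P_1,\qquad Q_3=I-P_2.$$
The variant TB-D uses deterministic removal, and TB-R uses randomized removal.

**Algorithm 1** TB Algorithm

*Epoch 0* consists of the first $b$ updates. Store every instance, feed each $z_t$ to a single gradient learner, and use its iterate as the discriminant.

*Epoch $j\ge1$* consists of the next $4^jb$ updates. Begin with empty stores, three new gradient learners, and two new dictionaries with $\gamma_1=2^{j/2}$ and $\gamma_2=2$. In TB-D, use $\varepsilon=2^{-j}R$. For each update:

1. Use $f_t=Q_1w_1+Q_2w_2+Q_3w_3$ and receive $(x_t,c_t)$.
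2. Feed $Q_1z_t$ to learner 1 and $Q_2z_t$ to learner 2.
3. Put $s_t=1$ in TB-D and $s_t=\|Q_3\phi_t\|/R$ in TB-R. With probability $s_t$, add $t$ to $S_3$ and feed $Q_3z_t/s_t$ to learner 3.
4. For $i=1,2$, offer $\phi_t$ to dictionary $i$. If it is admitted, add $t$ to $S_i$.
5. *Purge* each full store. For $i=1,2$, if $|S_i|=2b$, keep only the indices now in dictionary $i$. If $|S_3|=b$, empty it.
6. For each $l$ such that some $S_i$ with $i\le l$ was purged, project $w_l$ onto the new $V_l$ and restart learner $l$.

Every component of $w_i$ lies in $V_i$ at the start of each update. Hence every component of $f_t$ lies in $V_3$, which is spanned by fewer than $5b\le B$ stored instances.

Insertions and exchanges update the required Gram factorizations in $O(B^2)$ operations. A purge costs $O(B^3+B^2m)$, and each store is purged at most once in $b$ updates. A round therefore takes $O(B)$ kernel evaluations and $O(B^2+Bm)$ amortized operations in exact arithmetic. Apart from the SEs, the algorithm stores $O(B^2+Bm)$ numbers.

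For convex losses, every round is an update, and $c_t$ is a subgradient of $\ell_t$ at $f_t(x_t)$. For classification, only mistakes are updates, and $c_t=(e_{\hat y_t}-e_{y_t})/\sqrt2$. This is the direction of the MPA update, although the step size differs.

In classification, changing $U$ only rescales all discriminants by a common factor. The predictions thus do not depend on $U$.

## V. THEORETICAL ANALYSIS

All our upper bounds follow from one inequality.

**Proposition 3:** *Consider an adaptive stream of $n$ updates, and fix $g$ with $\|g\|\le U$. Then*
$$\mathbb E\sum_{t=1}^n\langle f_t-g,z_t\rangle\le200\,UR\,\mathbb E\sqrt n+\frac{50\,UD}{\sqrt b}.\tag{4}$$
*For TB-D, $D=nh_{b+1}$. For TB-R, $D=\mathbb E\sum_{t\le n}\operatorname{dist}(\phi_t,W)$, where $W$ is any fixed subspace with $\dim W\le b/2$.*

The idea is as follows. In epoch $j$, learner 1 sees large gradients but restarts only $O(1)$ times. Learner 2 restarts $O(j)$ times, but its gradients are residuals from the first dictionary and are small enough to absorb this factor. Learner 3 restarts after every $b$ stored residuals. It pays their Euclidean norm rather than their sum, which gains the factor $\sqrt b$.

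**Theorem 1:** *Let $B\ge5$, $b=\lfloor B/5\rfloor$, and $p=\lfloor b/2\rfloor$. Fix any sequence of $T$ rounds.*

*(a) For convex 1-Lipschitz losses and every $g$ with $\|g\|\le U$,*
$$\text{TB-D:}\quad\operatorname{Reg}(g)\le200\,UR\sqrt T+50\,U\,\frac{Th_{b+1}}{\sqrt b},\tag{5}$$
$$\text{TB-R:}\quad\mathbb E\operatorname{Reg}(g)\le200\,UR\sqrt T+50\,U\,\frac{\mathcal E_p}{\sqrt b}.\tag{6}$$

*(b) In classification, for every $g\in\mathcal H^m$,*
$$\text{TB-D:}\quad M\le L(g)+300\,\|g\|R\sqrt M+75\,\|g\|\,\frac{Mh_{b+1}}{\sqrt b},\tag{7}$$
$$\text{TB-R:}\quad\mathbb EM\le L(g)+300\,\|g\|R\sqrt{\mathbb EM}+75\,\|g\|\,\frac{\mathcal E_p}{\sqrt b}.\tag{8}$$

Bound (8) has the same three ingredients as the BMPA bound: the competitor's loss, its norm, and a total projection error. The error is now that of the best fixed subspace in hindsight, and it is divided by $\sqrt b$.

*Remark 1:* Let $\mu_1\ge\mu_2\ge\cdots$ be the eigenvalues of the kernel matrix of the sequence, and let $d_{\rm eff}=\sum_i\mu_i/(\mu_i+R^2)$. Taking the principal subspace in (1) gives $\mathcal E_p^2\le T\sum_{i>p}\mu_i$. If $p\ge2d_{\rm eff}$, then $\mu_i\le R^2$ for $i>p$, and so $\sum_{i>p}\mu_i\le2R^2d_{\rm eff}\le bR^2$. Thus a budget linear in $d_{\rm eff}$, with no logarithmic factor, gives expected regret at most $250\,UR\sqrt T$.

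*Remark 2:* Suppose that every $\phi(x)$ lies within $\delta$ of a subspace of dimension $d\ge1$. Lemma 1 in the Appendix gives $h_{2d}\le2\delta$. By (7), a budget of order $d+U^2\delta^2$ then gives $O(R^2U^2)$ mistakes on $U$-separable sequences. The worst-case analyses of Section II-A correspond to $\delta=R$, and the threshold analyses to $\delta\approx1/U$. TB-D achieves the best intermediate tradeoff without knowing it.

## VI. OPTIMALITY FOR EVERY KERNEL

**Theorem 2:** *Fix a bounded kernel, $m\ge2$, and $U>0$, and let $F=F(U)$.*

*(a) Suppose that $b=\lfloor B/5\rfloor\ge300^2(2F+1)$, and put $\eta=150\sqrt{(2F+1)/b}\le1/2$. On every sequence and for every $g$ with $\|g\|\le U$, TB-D satisfies*
$$(1-\eta)M\le L(g)+300\,UR\sqrt M.$$
*In particular, $M\le(600\,RU)^2$ on every $U$-separable sequence.*

*(b) Suppose that $1\le B\le F/20$. There is a distribution on examples, all of whose sample sequences are $U$-separable, such that on independent samples every learner with budget $B$ errs with probability greater than $1/20$ on every round.*

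*Consequently, the least budget that allows a uniformly bounded expected number of mistakes on $U$-separable sequences is $\Theta(F+1)$, with absolute constants.*

For convex 1-Lipschitz losses, define the minimax regret
$$\mathcal V(B,T)=\inf_{\text{learners with budget }B}\ \ \sup_{\text{sequences}}\ \ \sup_{\|g\|\le U}\ \mathbb E\operatorname{Reg}(g).$$

**Theorem 3:** *For every bounded kernel, $m\ge2$, $U>0$, $T\ge1$, and $B\ge5$, with $b=\lfloor B/5\rfloor$,*
$$\max\left\{\frac{UR\sqrt T}{\sqrt3},\ \frac{UTh_{20B}}{127\sqrt B}\right\}\le\mathcal V(B,T)\le200\,UR\sqrt T+\frac{50\,UTh_{b+1}}{\sqrt b}.$$

*Remark 3:* The lower bounds use only that $f_t$ is chosen before $x_t$ and is built from at most $B$ observed instances. They remain valid if the learner has unlimited side memory or may recall removed instances. They do not cover methods that synthesize new centers.

## VII. CONCLUSION

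For every bounded kernel, the budget needed for online multiclass classification with a margin is its fat-shattering dimension, up to absolute constants. At that budget a deterministic learner already attains the order of the unbudgeted MPA mistake bound on separable sequences. The same algorithm is minimax optimal for convex Lipschitz losses, up to constant factors in the regret and the budget. Its randomized variant is charged only the hindsight projection error divided by $\sqrt B$.

Our constants are large, and we have not evaluated the algorithm empirically. We do not know whether a deterministic learner with comparable memory can attain (6).

## APPENDIX

### A. PRELIMINARIES

For linearly independent $v_1,\dots,v_n$, let $\rho_i$ be the distance from $v_i$ to the span of the others. The dual basis $v_i^*$ of their span satisfies $\langle v_i^*,v_l\rangle=\mathbb I(i=l)$ and $\|v_i^*\|=1/\rho_i$.

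**Lemma 1:** *For every finite-dimensional subspace $W$,*
$$\sum_{i=1}^n\frac{\operatorname{dist}(v_i,W)}{\rho_i}\ge n-\dim W.$$

*Proof:* Let $E$ be the span of the $v_i$, and compute the trace of $P_E(I-P_W)$ on $E$ in two ways. In an orthonormal basis $(e_i)$ of $E$, it equals $n-\sum_i\|P_We_i\|^2\ge n-\dim W$. In the basis $(v_i)$, it equals $\sum_i\langle(I-P_W)v_i,v_i^*\rangle\le\sum_i\operatorname{dist}(v_i,W)/\rho_i$. ∎

Now consider an offer to a dictionary with $r>0$. The vectors $\phi,v_1,\dots,v_b$ are independent and have volume $r\operatorname{Vol}(v_1,\dots,v_b)$. Within this family, the distances to the span of the other vectors are therefore
$$r\ \text{ for }\phi,\qquad r/q_i\ \text{ for }v_i.\tag{9}$$

**Lemma 2:** *Suppose that a gradient learner is fed $\zeta_1,\dots,\zeta_n$ between two restarts, starting from any point of norm at most $U$. Let $w^{(t)}$ be its iterate before $\zeta_t$. For $\|g\|\le U$,*
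$$\sum_t\langle w^{(t)}-g,\zeta_t\rangle\le3U\Big(\sum_t\|\zeta_t\|^2\Big)^{1/2}.$$

*Proof:* Discard zero vectors. Let $G_t=\sum_{i\le t}\|\zeta_i\|^2$ and $\tau_t=U\sqrt{2/G_t}$. Rescaling is the projection onto a ball containing $g$, so
$$\langle w^{(t)}-g,\zeta_t\rangle\le\frac{\|w^{(t)}-g\|^2-\|w^{(t+1)}-g\|^2}{2\tau_t}+\frac{\tau_t}2\|\zeta_t\|^2.$$
Since $\tau_t$ decreases, the first terms sum to at most $(2U)^2/(2\tau_n)=U\sqrt{2G_n}$. Since $\sum_t\|\zeta_t\|^2/\sqrt{G_t}\le2\sqrt{G_n}$, the second terms sum to at most the same amount. ∎

We also use Sauer's lemma [24]: a subset of $\{\pm1\}^n$ that shatters no $d+1$ coordinates has at most $\sum_{i\le d}\binom ni$ elements.

### B. PROOF OF PROPOSITION 1

The volume starts at $\varepsilon^b$, never exceeds $R^b$, and grows by a factor greater than $\gamma$ at each admission. This bounds $A$.

Suppose that an offer with $r>0$ is rejected. Then all distances in (9) are at least $r/\gamma$. If some slot holds a placeholder, its distance is $\varepsilon$. Otherwise one of the distances is at most $h_{b+1}$ by (2). ∎

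### C. PROOF OF PROPOSITION 2

Write $\delta(v)=\operatorname{dist}(v,W)$ and $\Phi=\sum_i\omega_i\delta(v_i)$. Initially $\Phi=b^2R$. Conditionally on the past and on the offer $\phi$,
$$\mathbb E\,\Delta\Phi=\sum_{i:\pi_i>0}\pi_i\Big(\frac\gamma{\pi_i}\delta(\phi)-\omega_i\delta(v_i)\Big)\le\gamma b\,\delta(\phi)-\frac1Z\sum_iq_i\delta(v_i).\tag{10}$$
Lemma 1 and (9) give
$$\frac{b+1}2\,r\le\delta(\phi)+\sum_iq_i\delta(v_i),$$
which also holds trivially when $r=0$. Dividing by $Z\ge1$ and using (10),
$$\frac{b+1}2\cdot\frac rZ\le\gamma(b+1)\,\delta(\phi)-\mathbb E\,\Delta\Phi.$$
Whether an offer takes place is decided before its random choice, so we may sum over the stream. Since $\Phi\ge0$,
$$\mathbb E\sum_t\frac{r_t}{Z_t}\le2\gamma D+2bR.\tag{11}$$

Next let $\Psi=\operatorname{Vol}(v_1,\dots,v_b)\prod_i\omega_i$, which starts at $(bR)^b$. An admission to slot $i$ multiplies $\Psi$ by $q_i\gamma/(\pi_i\omega_i)=\gamma Z$. A rejection is possible only when $Z=1$. The final value is therefore
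$$\Psi=(bR)^b\gamma^A\prod_tZ_t.$$

By Hadamard's inequality and the inequality of means, $\Psi\le(\Phi_0/b)^b$, where $\Phi_0=\sum_i\omega_i\|v_i\|$. Applying (10) with $W=\{0\}$ shows that the final value of $\Phi_0$ has expectation at most $b^2R(1+\gamma N)$. Jensen's inequality now gives
$$\mathbb E\Big[A\ln\gamma+\sum_t\ln Z_t\Big]\le b\ln(1+\gamma N).\tag{12}$$
Both terms on the left are nonnegative, so the bound on $\mathbb EA$ follows.

Finally, $r_t(1-1/Z_t)\le R\ln Z_t$. Adding (11) to $R$ times (12) bounds $\mathbb E\sum_tr_t$. ∎

### D. PROOF OF PROPOSITION 3

Fix an epoch $j\ge1$ that is reached, and condition on the history before it. Let $n_j\le4^jb$ be its number of updates. Let $D_j=n_jh_{b+1}$ for TB-D. For TB-R, let $D_j$ be the conditional expectation of $\sum_t\operatorname{dist}(\phi_t,W)$ over the epoch. Put
$$\alpha=2^jR\sqrt b,\qquad\beta=D_j/\sqrt b,\qquad\Omega=\alpha+\beta.$$
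We show that the epoch contributes at most $49\,U\Omega$ to the left side of (4).

**Decomposition.** The $Q_i$ are self-adjoint and sum to the identity. Using their values at the start of update $t$,
$$\langle f_t-g,z_t\rangle=\sum_{i=1}^3\langle w_i-g,Q_iz_t\rangle.\tag{13}$$
Regard learner 3 as being fed zero when step 3 does not select the update. Its input then has conditional mean $Q_3z_t$. In expectation, each term of (13) may thus be replaced by the corresponding term of Lemma 2.

Let $A_i$ be the number of additions to $S_i$. Let $J_i$ be the number of runs of learner $i$, where restarts separate runs. Each purge of a store requires at least $b$ new additions, so
$$J_i\le1+(A_1+\dots+A_i)/b.\tag{14}$$
Let $\Gamma_i$ be the sum of the squared norms fed to learner $i$ in the epoch. By Lemma 2 and the Cauchy–Schwarz inequality, learner $i$ contributes at most $3U\,\mathbb E\sqrt{J_i\Gamma_i}$.

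Let $r_{i,t}$ be the distance from $\phi_t$ to the span of dictionary $i$. The store $S_i$ contains the instances in that dictionary, so
$$\|Q_2\phi_t\|\le r_{1,t}\le R,\qquad\|Q_3\phi_t\|\le\min\{r_{1,t},r_{2,t}\}.\tag{15}$$
In particular, $\Gamma_2\le R\sum_tr_{1,t}$. Also $\Gamma_1\le n_jR^2\le\alpha^2$.

**TB-D.** Let $\bar h=\max\{2^{-j}R,h_{b+1}\}$, so that $n_j\bar h/\sqrt b\le\Omega$. Proposition 1 gives
$$A_1\le2b,\qquad A_2\le jb,\qquad\sum_tr_{1,t}\le2^{j/2}n_j\bar h+2bR.$$
By (14), $J_1\le3$, $J_2\le3+j$, and $J_3\le3+j+n_j/b$. Hence $J_1\Gamma_1\le3\Omega^2$, and
$$J_2\Gamma_2\le(3+j)R\sum_tr_{1,t}\le(3+j)\big(2^{-j/2}+2\cdot4^{-j}\big)\Omega^2\le5\Omega^2.$$
By (15), the same calculation gives $(3+j)\Gamma_3\le5\Omega^2$.

To bound $(n_j/b)\Gamma_3$, cover the updates by three groups and apply (15) and Proposition 1.

- If dictionary 2 rejects, then $\|Q_3\phi_t\|^2\le4\bar h^2$.
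- If only dictionary 2 admits, then $\|Q_3\phi_t\|^2\le2^{j/2}\bar hR$. There are at most $jb$ such updates.
- If dictionary 1 admits, then $\|Q_3\phi_t\|^2\le R^2$. There are at most $2b$ such updates.

Therefore
$$\frac{n_j}b\Gamma_3\le\frac{4n_j^2\bar h^2}b+j2^{j/2}Rn_j\bar h+2n_jR^2\le\big(4+j2^{-j/2}+2\big)\Omega^2\le8\Omega^2.$$
Thus $J_3\Gamma_3\le13\Omega^2$. The epoch contributes at most $3(\sqrt3+\sqrt5+\sqrt{13})\,U\Omega\le23\,U\Omega$.

**TB-R.** Apply Proposition 2 with $N=4^j$. For both dictionaries $1+\gamma_iN\le N^2$, so $\ln(1+\gamma_iN)\le4j\ln2\le3j$. This gives
$$\mathbb EA_1\le8b,\qquad\mathbb EA_2\le4jb,\qquad\mathbb E\sum_tr_{i,t}\le2\gamma_iD_j+(2+3j)bR.$$
We use $\mathbb E\sqrt{J_i\Gamma_i}\le\sqrt{\mathbb EJ_i\,\mathbb E\Gamma_i}$. For the first two learners, $\mathbb EJ_1\,\mathbb E\Gamma_1\le9\Omega^2$ and
$$\mathbb EJ_2\,\mathbb E\Gamma_2\le(9+4j)\big(2\cdot2^{-j/2}\alpha\beta+(2+3j)4^{-j}\alpha^2\big)\le19\alpha\beta+17\alpha^2\le17\Omega^2.$$

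Each run of learner 3 contains at most $b$ nonzero inputs, each of norm at most $R$. By Lemma 2, this learner contributes at most $3UR\sqrt b\,\mathbb EJ_3$. By (15),
$$\mathbb EA_3=\mathbb E\sum_ts_t\le\frac1R\,\mathbb E\sum_tr_{2,t}\le\frac{4D_j}R+(2+3j)b.$$
Then (14) gives
$$R\sqrt b\,\mathbb EJ_3\le(11+7j)2^{-j}\alpha+4\beta\le9\Omega.$$
The epoch contributes at most $3(3+\sqrt{17}+9)\,U\Omega\le49\,U\Omega$.

**Summing over epochs.** Epoch 0 contributes at most $3UR\sqrt n$ by Lemma 2. If the last epoch reached is $j^*\ge1$, then $n\ge4^{j^*-1}b$. Hence on every sample path
$$\sum_{j=1}^{j^*}2^jR\sqrt b\le4R\sqrt n.$$
The expected sum of the $D_j$ over the epochs reached is at most $D$. Since $3+4\cdot49\le200$, (4) follows. ∎

### E. PROOF OF THEOREM 1

On a fixed sequence, the updates form an adaptive stream in both tasks.

For (a), convexity gives $\ell_t(f_t(x_t))-\ell_t(g(x_t))\le\langle f_t-g,z_t\rangle$. Apply Proposition 3, and for TB-R take the infimum over $W$.

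For (b), the case $g=0$ is trivial because $L(0)=T$. Otherwise we may take $U=\|g\|$, since the predictions do not depend on $U$. On a mistake, $\langle f_t,z_t\rangle\ge0$. Moreover,
$$-\sqrt2\,\langle g,z_t\rangle=g^{y_t}(x_t)-g^{\hat y_t}(x_t)$$
is at least one minus the hinge loss of $g$ on that round. Hence
$$M-L(g)\le\sqrt2\sum_{\text{mistakes}}\langle f_t-g,z_t\rangle.$$
Apply Proposition 3 with $n=M$. For TB-R, use $\mathbb E\sqrt M\le\sqrt{\mathbb EM}$, and bound the sum of distances over mistakes by the sum over all rounds. ∎

### F. TWO LEMMAS ON SIGN PATTERNS

**Lemma 3:** *If $0<h<h_n$, there are $x_1,\dots,x_n$ with the following property. For more than $2^{n-1}$ patterns $\sigma\in\{\pm1\}^n$, some $u_\sigma\in\mathcal H$ satisfies $\|u_\sigma\|\le\sqrt{2n}/h$ and $u_\sigma(x_i)=\sigma_i$ for all $i$.*

*Proof:* Choose instances for which all the distances in (2) exceed $h$. Their dual basis satisfies $\|v_i^*\|<1/h$. Put $u_\sigma=\sum_i\sigma_iv_i^*$. For uniform $\sigma$, we have $\mathbb E\|u_\sigma\|^2<n/h^2$. Markov's inequality finishes the proof. ∎

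Put $\operatorname{sgn}0=+1$. Given $x_1,\dots,x_n$, call $\sigma$ *easy* if there is a $u$ in the span of at most $B$ of the $\phi(x_i)$ such that $\operatorname{sgn}u(x_i)\ne\sigma_i$ for at most $n/20$ indices.

**Lemma 4:** *If $n\ge20B\ge20$, then fewer than $2^{n-1}$ patterns are easy.*

*Proof:* Let $\Sigma=\sum_{i\le n/20}\binom ni$. The entropy bound for binomial sums gives $\Sigma\le2^{0.287n}$. There are at most $\Sigma$ supports of size $B$.

Fix one support. On any $B+1$ of the instances, the functions in its span satisfy a common nontrivial relation $\sum_ia_iu(x_i)=0$. We may assume that some $a_i<0$. The pattern $(\operatorname{sgn}a_i)_i$ would make this sum positive, so it is not realized. By Sauer's lemma, the support realizes at most $\Sigma$ patterns.

Each realized pattern is within Hamming distance $n/20$ of $\Sigma$ patterns. The number of easy patterns is thus at most $\Sigma^3\le2^{0.861n}<2^{n-1}$. ∎

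### G. PROOF OF THEOREM 2

(a) Put $n=2F+1$ and $h=2\sqrt n/U$. Suppose that $h_n>h$. By Lemma 3, more than $2^{n-1}=\sum_{i\le F}\binom ni$ patterns are interpolated by functions of norm at most $U/\sqrt2$. By Sauer's lemma, some $F+1$ instances then satisfy (3), which is a contradiction.

Since $b+1\ge n$, we obtain
$$h_{b+1}\le h_n\le2\sqrt{2F+1}/U.$$
The last term of (7) is therefore at most $\eta M$, which proves the first claim. If $L(g)=0$, then $M/2\le300\,UR\sqrt M$, which proves the second.

(b) Take $n=F$ instances satisfying (3). By Lemma 4, some pattern $\sigma$ is not easy. Give $x_i$ the label 1 if $\sigma_i=+1$ and the label 2 otherwise. If $u$ realizes $\sigma$ in (3), then $g=(u,-u,0,\dots,0)$ has norm at most $U$ and zero hinge loss on these examples.

Draw the examples independently and uniformly. Conditionally on the past, $u_t=f_t^1-f_t^2$ lies in the span of at most $B$ of the $\phi(x_i)$. A prediction of 1 at $x_i$ implies $u_t(x_i)\ge0$, and a prediction of 2 implies $u_t(x_i)<0$. So the learner errs wherever $\operatorname{sgn}u_t(x_i)\ne\sigma_i$. Since $\sigma$ is not easy, this happens on more than $n/20$ of the instances. ∎

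### H. PROOF OF THEOREM 3

The upper bound is (5). For each lower bound, it suffices to give a random sequence on which every learner has the stated expected regret.

First, repeat one instance $x$ with $k(x,x)>0$, and use the losses $\ell_t(v)=\xi_tv_1$ with independent uniform signs $\xi_t$. The learner's expected loss is zero. The best competitor has loss $-U\sqrt{k(x,x)}\,|S|$, where $S=\sum_t\xi_t$. Hölder's inequality gives
$$\mathbb E|S|\ge\frac{(\mathbb ES^2)^{3/2}}{(\mathbb ES^4)^{1/2}}\ge\sqrt{T/3}.$$
Letting $k(x,x)\to R^2$ gives the first term.

For the second term, put $n=20B$. We may assume $h_n>0$. Fix $0<h<h_n$. By Lemmas 3 and 4, there are instances $x_1,\dots,x_n$ and a pattern $\sigma$ that is not easy and has $\|u_\sigma\|\le\sqrt{2n}/h$. Put
$$a=Uh/\sqrt{2n},\qquad g=(au_\sigma,0,\dots,0).$$

On each round, draw $i$ uniformly and present $x_i$ with the loss $\ell(v)=|v_1-a\sigma_i|$. The competitor $g$ has norm at most $U$ and zero loss. The learner loses at least $a$ whenever $\operatorname{sgn}f_t^1(x_i)\ne\sigma_i$, which has probability greater than $1/20$. Its expected regret is therefore at least
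$$\frac{aT}{20}=\frac{UTh}{20\sqrt{40B}}\ge\frac{UTh}{127\sqrt B}.$$
Letting $h\to h_{20B}$ completes the proof. ∎
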